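\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\tS}{\widetilde S}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\begin{document}

\title{A Short Proof of Tail Preservation and Convergence\\
for Queue-Dynamic Refinement of Stochastic Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A workload bound for a stationary queue can be tightened by completing it
to a supersolution of the exact tail equation and then iterating that
equation. Fan, Li, Wu, Huang, and Zhang proved that completion preserves
tail decay and that the iterates decrease to the stationary conditional
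tail, for almost every state. They assume a sufficient predictive state,
ergodic integrable net input with negative mean, and a monotone, decaying
input bound that satisfies a level-integrability condition. We give a
short proof under the same assumptions. The $n$th iterate is at most the
expected supremum of the input bound after time $n$ along an absorbed
Markov chain. Both conclusions follow from this one inequality, with no
auxiliary queue and no propagation of errors. Continuous selection of
bounds and, under the original Palm conditions, the packet-delay hierarchy
follow as corollaries. For independent predictive states, we also compute
the limit of the iterates and show that level integrability is necessary
for convergence to the stationary tail.
\end{abstract}

\section{Introduction}

Provisioning for statistical quality of service relies on upper bounds for
workload and delay tails. Integral inequalities are a long-standing source
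of such bounds. Kingman~\cite{kingman} bounded the GI/G/1 waiting-time tail
by functions that satisfy Lindley's equation as an inequality. Ciucu and
Mehri~\cite{ciucu} carried this method to tandem queues. Araman and
Glynn~\cite{araman} studied the corresponding tail equation for the maximum
of a perturbed random walk.

Fan et al.~\cite{fan} start from a state-conditioned bound $F$ that need
not satisfy any integral inequality. They raise it to the least
supersolution $U_0\geq F$ of the workload operator $\cT$ and set
$U_n=\cT^nU_0$. The stationary conditional tail $Q$ is a fixed point of
$\cT$ \cite[Theorem~1]{fan}, but so is the constant one. The difficulty is
therefore to show that completion does not raise $F$ too far. Their main
result \cite[Proposition~3 and Corollary~2]{fan} does this for ergodic
integrable net input with negative mean: if $F$ is level-integrable, then
$U_0$ vanishes at infinity and $U_n\downarrow Q$, for almost every state.

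The only earlier proof known to us is theirs, and the revised
version~\cite{fanrev} uses the same construction. For each level
$\varepsilon$, it converts $F$ into a state-dependent threshold, builds an
auxiliary stationary process from these thresholds, and derives a recursion
for a comparison queue. The conditional tail of that queue is shown to be a
supersolution and is mixed with the constant one so as to dominate $F$.
This gives tail decay. Convergence takes a further argument, which bounds
$U_0-Q$ by a second auxiliary tail and propagates that tail through the
linear part of $\cT$.

We replace these constructions by one inequality. The operator $\cT$ is the
transition operator of an absorbed Markov chain $(X_m)$, and
\begin{equation}
 Q\leq U_n\leq\EE\Big[\sup_{m\geq n}F(X_m)\Big].
 \label{eq:intro}
\end{equation}
The upper bound holds because the right side is a supersolution above $F$
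when $n=0$, and applying $\cT$ just increases $n$ by one. It involves no
level $\varepsilon$, no drift condition, and no monotonicity of $F$. Tail
preservation and convergence are then the limits $x\to\infty$ and
$n\to\infty$ of the same estimate.

The tools are classical. Comparing a least excessive majorant with the
expected supremum of the reward is a standard device in optimal
stopping~\cite[Ch.~2]{shiryaev}. Fan et al.\ themselves remark that
completion is a Snell recursion for an absorbed process, although they do
not use this remark for their limit results. Like them, we use the ergodic
theorem and the Borel--Cantelli lemma to control the remote past; see also
\cite[Proposition~2]{araman}. Our contribution is the observation that
\eqref{eq:intro} makes the rest of their limit argument unnecessary. We
invoke no result of \cite{fan} or of optimal stopping theory.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} proves the
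main theorem, and Section~\ref{sec:palm} transfers it to packet delay.
Section~\ref{sec:examples}, which the proof does not need, treats examples
and sharpness. Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{Block-Based Queue}

We use the model of \cite{fan}. Block $k\in\mathbb Z$ has net input $Y_k$,
restart workload $R_k\geq\max\{Y_k,0\}$, and predictive state $Z_k$ in a
standard Borel space $\mathsf Z$. The sequence $(Z_k,Y_k,R_k)$ is
stationary, and $\pi$ denotes the law of $Z_0$. The state is
\emph{sufficient}: with
$\mathcal F_k^-=\sigma((Y_j,R_j,Z_j)_{j<k},Z_k)$, there is a kernel
$\mathsf K$ such that
\begin{equation}
 \PP\big((Y_k,R_k,Z_{k+1})\in\cdot\mid\mathcal F_k^-\big)
 =\mathsf K(\cdot\mid Z_k).
 \label{eq:sufficient}
\end{equation}
The workload is the causal solution of $W_{k+1}=\max\{W_k+Y_k,R_k\}$ given
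by Loynes's construction~\cite{loynes},
\begin{equation}
 W_0=\sup_{m\geq1}\{\tS_{m-1}+R_{-m}\},
 \qquad \tS_m=Y_{-1}+\dots+Y_{-m},\quad \tS_0=0.
 \label{eq:workload}
\end{equation}
It is assumed finite almost surely (a.s.). These assumptions are in force
throughout.

The \emph{drift condition} requires that $(Y_k)$ be ergodic and integrable
with $\bar y=\EE Y_0<0$. Under it, Birkhoff's ergodic theorem gives
\begin{equation}
 \tS_m/m\longrightarrow\bar y<0\qquad\text{a.s.}
 \label{eq:drift}
\end{equation}

\subsection{Problem Formulation}

A \emph{profile} is a measurable function
$f:[0,\infty)\times\mathsf Z\to[0,1]$. The target profile is
$Q(x,z)=\PP(W_0>x\mid Z_0=z)$. Fix a version
$\check{\mathsf K}(\cdot\mid z)$ of the law of $(Y_{-1},R_{-1},Z_{-1})$
given $Z_0=z$, chosen so that $R_{-1}\geq\max\{Y_{-1},0\}$ under it for
every $z$. With this version, the workload operator is
\begin{equation}
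 (\cT f)(x,z)=\EE\big[\ind{R_{-1}>x}
 +\ind{R_{-1}\leq x}f(x-Y_{-1},Z_{-1})\mid Z_0=z\big].
 \label{eq:T}
\end{equation}
Its two terms give $\cT f=a+\cK f$ with $\cK$ positive and linear. Thus
$\cT$ maps profiles to profiles and preserves order. By monotone
convergence, it also preserves increasing limits.

\begin{definition}[Supersolutions and Input Profiles]
A profile $U$ is a \emph{supersolution} if $\cT U\leq U$. A profile $F$ is
an \emph{input profile} if, for every $z$, the function $F(\cdot,z)$ is
nonincreasing and tends to zero at infinity. It is \emph{integrable at
level} $\varepsilon>0$ if
\begin{equation}
 \sum_{j\geq0}\pi\{z:F(j,z)>\varepsilon\}<\infty.
 \label{eq:level}
\end{equation}
It is \emph{level-integrable} if \eqref{eq:level} holds along a sequence of
levels decreasing to zero.
\end{definition}

The analytical workload bounds of \cite{fan} are the input profiles with
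$F\geq Q$, and \eqref{eq:level} is the condition imposed there. We will not
need the inequality $F\geq Q$. The problem is to show that the least
supersolution above $F$ still decays and that its iterates decrease to $Q$.

\section{Workload Characterization and Bound Refinement}
\label{sec:main}

\subsection{The Workload Operator as a Transition Operator}

Write $\zeta_m=(Y_{-m},R_{-m},Z_{-m})$ for $m\geq1$. Let $\PP_z$ be the law
under which $Z_0=z$ and each $\zeta_{m+1}$ is drawn in turn from
$\check{\mathsf K}(\cdot\mid Z_{-m})$. Adjoin an absorbing point $\dagger$
to $[0,\infty)\times\mathsf Z$, and extend every profile by $f(\dagger)=1$.
For a threshold $x\geq0$ and $m\geq0$, set
\begin{equation}
 X_m=\begin{cases}
 (x-\tS_m,Z_{-m}),&\text{if }\tS_{j-1}+R_{-j}\leq x
                     \text{ for all }1\leq j\leq m,\\
 \dagger,&\text{otherwise.}
 \end{cases}
 \label{eq:chain}
\end{equation}
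In the first case $x-\tS_m\geq0$, because $Y_k\leq R_k$. We write
$\EE_{x,z}$ for expectation under $\PP_z$ when $X_0=(x,z)$.

\begin{lemma}[Absorbed Backward Chain]
\label{lem:chain}
The family $(\PP_z)$ is a version of the conditional law of
$(\zeta_m)_{m\geq1}$ given $Z_0=z$. Under $\PP_z$, the process $(X_m)$ is a
Markov chain with transition operator $\cT$. It reaches $\dagger$ exactly
when $W_0>x$.
\end{lemma}

\begin{proof}
By iterating \eqref{eq:sufficient}, the law of $(Z_0,\zeta_1,\dots,\zeta_m)$
given $\mathcal F_{-m}^-$ depends only on $Z_{-m}$. This vector is thus
conditionally independent of the $\mathcal F_{-m}^-$-measurable variable
$\zeta_{m+1}$, given $Z_{-m}$. By stationarity, the law of $\zeta_{m+1}$
given the vector is therefore $\check{\mathsf K}(\cdot\mid Z_{-m})$, which
is the first claim. From $X_m=(y,Z_{-m})$, the process moves to $\dagger$
if $R_{-m-1}>y$ and to $(y-Y_{-m-1},Z_{-m-1})$ otherwise. This is the
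transition in \eqref{eq:T}. The last claim follows from
\eqref{eq:workload}.
\end{proof}

We use the version $Q(x,z)=\PP_z(W_0>x)$, so $Q$ is the absorption
probability. The phrase \emph{for almost every state} will refer to one
Borel set $B$ with $\pi(B)=1$ that serves for all thresholds and all
depths. This agrees with the convention of \cite{fan}, which works on a
full-measure set closed under $\check{\mathsf K}$. Indeed, $B$ contains the
set $\{z:\PP_z(Z_{-m}\in B\text{ for all }m\geq0)=1\}$, which is of that
kind. If the hypotheses hold only on such a set, take it as $\mathsf Z$.

\subsection{Supersolution Completion}

\begin{lemma}[Least Dominating Supersolution]
\label{lem:completion}
For a profile $F$, let $C_0=F$ and $C_{r+1}=\max\{C_r,\cT C_r\}$. The
increasing limit $\mathcal C(F)=\lim_rC_r$ is the least supersolution above
$F$. It satisfies $\mathcal C(F)=\max\{F,\cT\mathcal C(F)\}$.
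\end{lemma}

\begin{proof}
Put $C=\mathcal C(F)$. Letting $r\to\infty$ in $\cT C_r\leq C_{r+1}$ gives
$\cT C\leq C$. By induction, a supersolution above $F$ lies above every
$C_r$, and hence above $C$. Finally, $C'=\max\{F,\cT C\}$ satisfies
$C'\leq C$, so $\cT C'\leq\cT C\leq C'$. Minimality forces $C'=C$.
\end{proof}

The same proof applies to a map $\mathbf u\mapsto\mathbf a+\mathbf K\mathbf u$
of $[0,1]^D$ into itself with $\mathbf K\geq0$. The completion of
$\mathbf f\in[0,1]^D$ is then the least point of
$\{\mathbf u\in[0,1]^D:\mathbf u\geq\mathbf f,\
\mathbf u\geq\mathbf a+\mathbf K\mathbf u\}$. It is therefore the unique
minimizer on this set of any linear objective with strictly positive
weights, which is the linear program of \cite{fan}.

\subsection{Tail Preservation and Monotone Convergence}

\begin{theorem}[Queue-Dynamic Refinement]
\label{thm:main}
Let $U_0$ be a supersolution and $U_n=\cT^nU_0$.
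\begin{enumerate}
\item[(a)] We have $Q=\cT Q$ and, for every $n\geq0$,
\[
 Q\leq U_{n+1}\leq U_n,\qquad U_n-Q=\cK^n(U_0-Q).
\]
\item[(b)] Assume the drift condition, and let $U_0=\mathcal C(F)$ for an
input profile $F$. If $F$ is integrable at a level $\varepsilon\in(0,1)$,
then for almost every state
\begin{equation}
 \limsup_{x\to\infty}U_0(x,z)\leq\varepsilon,\qquad
 \lim_{n\to\infty}U_n\leq Q+\varepsilon(1-Q).
 \label{eq:onelevel}
\end{equation}
If $F$ is level-integrable, then for almost every state
\begin{equation}
 \lim_{x\to\infty}U_0(x,z)=0,\qquad U_n\downarrow Q.
 \label{eq:alllevels}
\end{equation}
\item[(c)] Assume the drift condition. If $\sup_zU_0(x,z)\to0$ as
$x\to\infty$, then $U_n\downarrow Q$ for almost every state.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Conditioning the absorption event on $X_1$ gives $Q=\cT Q$. Hence
$U_{n+1}-Q=\cK(U_n-Q)$, which iterates to the error identity. Applying
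$\cT^n$ to $\cT U_0\leq U_0$ gives $U_{n+1}\leq U_n$. For $m\geq n$,
\[
 U_n(x,z)\geq U_m(x,z)=\EE_{x,z}U_0(X_m)\geq\PP_z(X_m=\dagger),
\]
and the right side increases to $Q(x,z)$.

(b) Define
\[
 G_n(x,z)=\EE_{x,z}\Big[\sup_{m\geq n}F(X_m)\Big].
\]
The Markov property gives $\cT G_n=G_{n+1}\leq G_n$, and clearly
$G_0\geq F$. So $G_0$ is a supersolution above $F$, whence $U_0\leq G_0$.
Applying $\cT^n$ yields
\begin{equation}
 U_n\leq G_n.
 \label{eq:key}
\end{equation}

Choose an integer $q>1/|\bar y|$. Each $Z_{-m}$ has law $\pi$, so
\[
 \sum_{m\geq0}\PP\big(F(\lfloor m/q\rfloor,Z_{-m})>\varepsilon\big)
 =q\sum_{j\geq0}\pi\{z:F(j,z)>\varepsilon\}<\infty.
\]
By the first Borel--Cantelli lemma and \eqref{eq:drift}, there is a.s.\ a
least finite index $M\geq0$ such that
\[
 F(\lfloor m/q\rfloor,Z_{-m})\leq\varepsilon
 \quad\text{and}\quad -\tS_m\geq m/q
 \qquad\text{for all }m\geq M.
\]
Since $F$ is nonincreasing, $F(x-\tS_m,Z_{-m})\leq\varepsilon$ for all
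$m\geq M$ and all $x\geq0$.

Almost every state $z$ satisfies $\PP_z(M<\infty,\ W_0<\infty)=1$. Fix such
a state. Splitting $G_n$ according to whether the chain is absorbed, we
obtain from \eqref{eq:key}
\begin{equation}
 U_n(x,z)\leq Q(x,z)+\varepsilon\big(1-Q(x,z)\big)
 +\EE_z\Big[\ind{W_0\leq x}\max_{n\leq m<M}F(x-\tS_m,Z_{-m})\Big],
 \label{eq:estimate}
\end{equation}
where an empty maximum is zero. As $n\to\infty$, the maximum is eventually
empty. As $x\to\infty$, each of its finitely many terms tends to zero, and
so does $Q(x,z)$. Bounded convergence gives both parts of
\eqref{eq:onelevel}. Taking a sequence of levels decreasing to zero, and
using (a), gives \eqref{eq:alllevels}.

(c) On the event $\tS_n\to-\infty$, uniform decay gives
$U_0(X_n)\to\ind{W_0>x}$ for every $x$. By \eqref{eq:drift}, this event has
$\PP_z$-probability one for almost every state. Hence
$U_n(x,z)=\EE_{x,z}U_0(X_n)\to Q(x,z)$.
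\end{proof}

Part (a) contains Theorem~1 and Proposition~4 of \cite{fan}. Parts (b) and
(c) contain Proposition~3 and both alternatives of Corollary~2 there.

\begin{corollary}[Continuous Selection]
\label{cor:continuous}
In the setting of Theorem~\ref{thm:main}, put
$U(n+\delta)=(1-\delta)U_n+\delta U_{n+1}$ for integers $n\geq0$ and
$0\leq\delta<1$. Then $U(t)\geq Q$ is pointwise continuous and
nonincreasing in $t$, with the same limit as $(U_n)$. For every integer
$k\geq0$,
\[
 \cT^kU(t)=U(t+k)\leq U(t),\qquad U(t+k)-Q=\cK^k(U(t)-Q).
\]
\end{corollary}

\begin{proof}
The first assertions hold because $U(t)$ linearly interpolates a
nonincreasing sequence bounded below by $Q$. An affine map preserves convex
combinations, so $\cT U(t)=U(t+1)\leq U(t)$. Now apply
Theorem~\ref{thm:main}(a) to the supersolution $U(t)$.
\end{proof}

\section{Palm Transfer to Packet Completion Delay}
\label{sec:palm}

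Let $N_0$ be the number of packets arriving in block $0$, with
$0<\EE N_0<\infty$. The packet-Palm expectation $\EE^A$ of a packet
functional is its expected sum over these packets, divided by $\EE N_0$.
In particular,
\begin{equation}
 \PP^A(Z_0\in B)=\EE[N_0\ind{Z_0\in B}]/\EE N_0,
 \label{eq:palmstate}
\end{equation}
so $\pi$-null sets of states remain null under $\PP^A$.

Suppose the tagged packet arrives in a batch at time $\tau$. Let $Y_\tau$
and $R_\tau\geq Y_\tau$ be the net input and restart workload of the part
of the block before that batch. Let $L$ be the work in the batch up to and
including the tagged packet, and let $S_d^+$ be the service available in
$(\tau,\tau+d]$. Under first-in--first-out fluid service, the probability
that its completion delay exceeds $d>0$ is
\[
 p_{\rm pkt}(d)=\PP^A\big(\max\{W_0+Y_\tau,R_\tau\}+L>S_d^+\big).
\]
Set $\mathcal G_d=\sigma(Z_0,\tau,L,Y_\tau,R_\tau,S_d^+)$. The
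state-compatibility and boundary-separation hypotheses of \cite{fan}
together say that
\begin{equation}
 \PP^A(W_0>x\mid\mathcal G_d)=Q(x,Z_0)\quad\text{a.s.},\qquad x\geq0.
 \label{eq:palm}
\end{equation}

The tagged packet selects a random starting point for the chain
\eqref{eq:chain}. Let $X^A=\dagger$ if $R_\tau+L>S_d^+$, and
$X^A=(S_d^+-Y_\tau-L,Z_0)$ otherwise. In the second case the threshold is
at least $R_\tau-Y_\tau\geq0$. Define
\[
 \bar f(x)=\int f(x,z)\,\pi(dz),\qquad
 \mathcal H_d(f)=\EE^Af(X^A),\qquad
 \mathcal P_df=\EE^A\big[\ind{X^A\neq\dagger}f(X^A)\big].
\]

\begin{corollary}[Unconditional Workload and Packet-Delay Hierarchies]
Assume \eqref{eq:palm}. Let $U_n$ be as in Theorem~\ref{thm:main} and
$B_n(d)=\mathcal H_d(U_n)$. Then $p_{\rm pkt}(d)=\mathcal H_d(Q)$ and
\begin{align*}
 \bar Q&\leq\bar U_{n+1}\leq\bar U_n,&
 \bar U_n-\bar Q&=\overline{\cK^n(U_0-Q)},\\
 p_{\rm pkt}(d)&\leq B_{n+1}(d)\leq B_n(d),&
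 B_n(d)-p_{\rm pkt}(d)&=\mathcal P_d\cK^n(U_0-Q).
\end{align*}
If $U_n\downarrow Q$ for almost every state, then
$\bar U_n(x)\downarrow\PP(W_0>x)$ and $B_n(d)\downarrow p_{\rm pkt}(d)$.
\end{corollary}

\begin{proof}
Take a regular conditional law on the left of \eqref{eq:palm}. Both sides
are right-continuous in $x$, so a.s.\ they agree for all $x$ and may be
evaluated at a $\mathcal G_d$-measurable threshold. The deadline is missed
exactly when $X^A=\dagger$ or $W_0$ exceeds the threshold coordinate of
$X^A$. Its conditional probability given $\mathcal G_d$ is therefore
$Q(X^A)$, which proves $p_{\rm pkt}(d)=\mathcal H_d(Q)$. The displayed
relations follow by integrating Theorem~\ref{thm:main}(a). The limits
follow from \eqref{eq:palmstate} and bounded convergence.
\end{proof}

Both $f\mapsto\bar f$ and $\mathcal H_d$ are affine and preserve order.
They therefore also carry over the interpolated bounds of
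Corollary~\ref{cor:continuous} and, for a valid input bound, the ordering
$Q\leq F\leq\mathcal C(F)$.

\section{Queue-Model Instantiations and Sharpness}
\label{sec:examples}

\subsection{Finite-State and Exponential Input Profiles}

If $\pi$ has finite support, the sum \eqref{eq:level} has finitely many
nonzero terms, so every input profile is level-integrable. This covers the
independent-block, Markov-modulated, and Poisson--Pareto queues of
\cite{fan}.

Next suppose that an input profile satisfies $F(x,z)\leq h(z)e^{-\theta x}$
with $\theta>0$, $h\geq1$, and $\int\log h\,d\pi<\infty$. For
$\varepsilon\in(0,1)$, the inequality $F(j,z)>\varepsilon$ forces
$j<\theta^{-1}\log(h(z)/\varepsilon)$. The sum \eqref{eq:level} is thus at
most $1+\theta^{-1}\int\log(h/\varepsilon)\,d\pi<\infty$. The autoregressive
bound of \cite{fan} is of this type, with $\log h$ a constant plus a
nonnegative quadratic form in a Gaussian vector.

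\subsection{Exact Limit of the Hierarchy}

The comparison \eqref{eq:key} loses nothing in the limit. Part (a) below is
a form of the classical fact that a reward and its least excessive majorant
have the same upper limit along the chain~\cite[Ch.~2]{shiryaev}. Part (b)
parallels the finiteness criterion for independent perturbations in
\cite[Proposition~2]{araman}.

\begin{proposition}[Exact Limit and Necessity of Level Integrability]
Let $F$ be a profile and $U_n=\cT^n\mathcal C(F)$.
\begin{enumerate}
\item[(a)] For every $(x,z)$,
$\lim_nU_n(x,z)=\EE_{x,z}[\limsup_mF(X_m)]$.
\item[(b)] Suppose that the drift condition holds, that $F$ is an input
profile, and that the states $Z_k$ are independent. Let $\varepsilon_*$ be
the infimum of the levels in $(0,1]$ at which $F$ is integrable. Then, for
almost every state,
\[
 U_n\downarrow Q+\varepsilon_*(1-Q).
\]
In particular, $U_n\downarrow Q$ for almost every state if and only if $F$
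is level-integrable.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The proof of \eqref{eq:key} applies to any profile, and letting
$n\to\infty$ there gives the upper bound. Conversely, $U_0(X_m)$ is a
bounded supermartingale and so converges a.s. Its limit is at least
$\limsup_mF(X_m)$, because $U_0\geq F$. Bounded convergence in
$U_n(x,z)=\EE_{x,z}U_0(X_n)$ gives the lower bound.

(b) The upper bound is trivial if $\varepsilon_*=1$. Otherwise it follows
from \eqref{eq:onelevel} along a sequence
$\varepsilon\downarrow\varepsilon_*$. If $\varepsilon_*=0$, the lower bound
is Theorem~\ref{thm:main}(a). Otherwise fix $0<\varepsilon<\varepsilon_*$
and an integer $c>|\bar y|$. The series \eqref{eq:level} diverges and has
nonincreasing terms, so it also diverges along $j=cm$. By the second
Borel--Cantelli lemma, a.s.\ $F(cm,Z_{-m})>\varepsilon$ infinitely often.
On the event in \eqref{eq:drift}, for every $x$ we have $x-\tS_m\leq cm$
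eventually. Hence $\limsup_mF(X_m)\geq\varepsilon$ on $\{W_0\leq x\}$,
while this upper limit is one on $\{W_0>x\}$. Apply (a) and let
$\varepsilon\uparrow\varepsilon_*$ along a sequence. The final assertion
follows because, for almost every state, $Q(x,z)<1$ when $x$ is large.
\end{proof}

For example, take $Y_k=-1$, $R_k=0$, and independent, identically
distributed positive states with infinite mean. Then $Q=0$, and
$F(x,z)=\ind{x<z}$ is a valid bound that decays in every state. Here
$\varepsilon_*=1$, so $U_n=1$ at every depth for almost every state.

\section{Conclusion}
\label{sec:conclusion}

Every level of the refinement hierarchy lies between the absorption
probability of the backward chain and the expected supremum of the input
bound along its remaining path. Under the drift and level-integrability
conditions, this comparison proves tail preservation and convergence
together. It is exact in the limit of infinite depth, and for independent
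states level integrability is also necessary. The comparison uses only the
Markov property, so it may be useful for other queueing models whose tail
equation is a first-step equation for an absorbed chain.

\end{document}
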